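# Row-Major Attention Rigidity from Two Reading Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong et al. (2026a,b) proved that a row-major relative-score attention head on an $n\times n$ grid is $D_4$-equivariant exactly when its score functions are constant on two offset classes for even $n$, or three for odd $n$. We give a simpler, self-contained proof of the full theorem. The idea is to read the grid by columns, once from left to right and once from right to left. These two orders force the scores at nonzero offsets to have periods $n^2-1$ and $n^2+1$, and subtracting gives period $2$. This replaces the descent and both chains of displacement identities in the original proof, and it covers every $n\ge2$ at once.

## 1. Introduction

A grid can be read in several orders. An attention head with one-dimensional relative positions commits to one of them, usually row by row, and scores a pair of cells according to their offset in that order. Hong et al. (2026a,b) showed that this choice is almost incompatible with the symmetries of the square. On a $9\times9$ Sudoku board, an equivariant head can tell only whether an offset is zero, odd, or nonzero and even.

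Their proof identifies these classes by manipulating two-dimensional displacements. We obtain them by following a pair of cells past the end of a column. In an equivariant head, the score function of a pair is unchanged when both cells advance one step in any rotated or reflected reading order. Suppose we read down the columns and only the second cell is in the bottom row. That cell jumps to the top of a neighboring column, on the right or on the left depending on the order. The row-major offset of the pair drops by $n^2-1$ in one case and by $n^2+1$ in the other. The difference between these numbers explains why parity is all that can survive (Figure 1).

```
row-major labels
    0 1 2        columns, left to right:   0 3 6 | 1 4 7 | 2 5 8
    3 4 5
    6 7 8        columns, right to left:   2 5 8 | 1 4 7 | 0 3 6
```

*Figure 1.* **Two column orders for $n=3$.** In the first order, the pair with labels $(5,6)$ advances to $(8,1)$. In the second, the pair $(5,8)$ also advances to $(8,1)$. Offsets $1$ and $3$ must therefore share a score function.

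Our contributions are:

- We show that grid symmetry imposes two periods on row-major offsets, and derive the complete offset classification from them.
- We shorten the passage from attention outputs to scores by testing the head on constant query and key arrays.

## 2. Related Work

**Row-Major Rigidity.** The theorem is due to Hong et al. It appears as Theorem 4.2, Theorem A.5 and Lemma A.6 of their workshop paper (2026a), and as a single serialization rigidity theorem in the expanded version (2026b). Theirs is the only earlier proof we know. We retain three of its elementary observations: a half-turn negates offsets, parity is invariant on odd grids, and the self-edge removes the additive ambiguity of softmax. The new ingredient is the argument that ties all nonzero offsets of equal parity, which is the main work in their proof.

**Equivariance by Parameter Sharing.** Obtaining equivariance by tying parameters along group orbits is standard (Cohen & Welling, 2016; Ravanbakhsh et al., 2017). Romero & Cordonnier (2021) obtain equivariant self-attention from invariant positional encodings. The sufficiency direction below is the usual relabeling argument, also used by Hong et al.

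**Sequences with Two Periods.** Subtracting one period from another is a classical device, familiar from the theorem of Fine & Wilf (1965). We need only one subtraction and carry it out directly. No external theorem is used in our proofs.

## 3. Row-Major Attention

### 3.1. Offsets and Their Classes

Fix $n\ge2$. Let $\Lambda_n=\{0,\dots,n-1\}^2$, where $(r,c)$ is the cell in row $r$ from the top and column $c$ from the left. Define

$$p(r,c)=nr+c,\qquad d(u,v)=p(v)-p(u).$$

Since $p$ is a bijection onto $\{0,\dots,n^2-1\}$, the offsets are exactly the integers $d$ with $|d|\le n^2-1$.

The symmetry group $D_4$ of the grid is generated by $(r,c)\mapsto(c,r)$ and $(r,c)\mapsto(n-1-c,r)$. Let $\sim$ be the equivalence relation on offsets generated by

$$d(u,v)\sim d(gu,gv)\qquad(g\in D_4,\ u,v\in\Lambda_n).\tag{1}$$

Its equivalence classes are the *offset classes*.

Write $\mathcal T_n$ for the space of scalar kernels of the form $B_{uv}=a_{d(u,v)}$. Write $\mathcal C_n$ for the space of scalar kernels with $B_{gu,gv}=B_{uv}$ for all $g,u,v$.

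### 3.2. Equivariant Heads

For each offset $d$, let $\ell_d(q,k)$ be an arbitrary real-valued function of a query vector and a key vector. Given arrays $Q,K,V$ of queries, keys and values indexed by $\Lambda_n$, a full, unmasked head computes

$$A_{uv}=\frac{\exp\ell_{d(u,v)}(Q_u,K_v)}{\sum_w\exp\ell_{d(u,w)}(Q_u,K_w)},\qquad \mathrm{Att}_\ell(Q,K,V)_u=\sum_vA_{uv}V_v.\tag{2}$$

Symmetries act only on positions: $(\Pi_gZ)_{gu}=Z_u$. The head is *$D_4$-equivariant* if, for all $g\in D_4$ and all $Q,K,V$,

$$\mathrm{Att}_\ell(\Pi_gQ,\Pi_gK,\Pi_gV)=\Pi_g\,\mathrm{Att}_\ell(Q,K,V).\tag{3}$$

## 4. Method

We state the results here and prove them in Appendix A.

### 4.1. Two Reading Orders Give Two Periods

**Lemma 4.1 (Two periods).** *For every $n\ge2$,*

$$d\sim d-(n^2-1)\qquad\text{for }1\le d\le n^2-2,\tag{4}$$

$$d\sim d-(n^2+1)\qquad\text{for }2\le d\le n^2-1.\tag{5}$$

### 4.2. Why Only Parity Can Survive

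**Theorem 4.2 (Rigidity; Hong et al., 2026a,b).** *Let $n\ge2$.*

*(a) The head is $D_4$-equivariant if and only if*

$$\ell_{d(gu,gv)}(q,k)=\ell_{d(u,v)}(q,k)\qquad\text{for all }g,u,v,q,k,\tag{6}$$

*that is, if and only if $d\mapsto\ell_d$ is constant on each offset class.*

*(b) For even $n$, the classes are $\{0\}$ and the set of nonzero offsets. For odd $n$, they are $\{0\}$, the odd offsets, and the nonzero even offsets. Accordingly, $\dim(\mathcal T_n\cap\mathcal C_n)$ is $2$ for even $n$ and $3$ for odd $n$.*

**Corollary 4.3 (Bilinear scores and RoPE; Hong et al., 2026a).** *A head with $\ell_d(q,k)=q^\top M_dk+b_d$ is $D_4$-equivariant if and only if $(M_d,b_d)$ is constant on each offset class. In particular, a row-major RoPE head (Su et al., 2023), for which $M_d$ is the rotary matrix $R_d$, is not equivariant if $R_1\ne R_n$.*

**Practical meaning.** On a Sudoku board, the two periods are $80$ and $82$. They give $1\sim-79\sim3$, then $2\sim-78\sim4$, and so on up to $78\sim-2\sim80$. With $d\sim-d$, this leaves three score functions for the $161$ offsets.

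## 5. Comparison with the Original Proof

Table 1 compares our argument with Appendix A.4 of Hong et al. (2026a).

*Table 1.* **Steps in the two proofs.**

| Task | Original proof | This proof |
|---|---|---|
| Reduce to offsets $1,\dots,n-1$ | Strict descent with three cases | Not needed |
| Tie offsets that differ by $2$ | Eight-line chain of displacement identities, for small offsets | Subtract the two periods, for all positive offsets |
| Merge parities for even $n\ge4$ | A second chain | One transposition |
| Handle $n=2$ | Separate computation | Not needed |
| Recover score ties from outputs | Compare two attention matrices and eliminate row constants | One ratio in one attention matrix |

The original proof confines itself to small offsets and must then connect the remaining offsets to them. The column orders act on the whole range directly, so no reduction is required.

## 6. Limitations & Discussion

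We prove the theorem under its original hypotheses: one unmasked head, finite scores, and a group action on positions alone. Like the original, it does not decide whether a multi-layer network can learn an equivariant function. The other results of Hong et al., such as those on view leakage and training, are independent of this theorem and are not revisited here.

## 7. Conclusion

Grid symmetry forces a row-major head to respect both column orders. The two orders wrap in opposite directions and so impose periods that differ by two. This accounts for the collapse of the offsets to at most three classes.

## References

Cohen, T. S. and Welling, M. Group equivariant convolutional networks. *ICML*, 2016.

Fine, N. J. and Wilf, H. S. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16:109–114, 1965.

Hong, S., Kim, S. H., Chao, C.-H., Choi, Y., Yun, S.-Y., and Krishnan, R. G. Logical equivariance in diffusion language models. *1st FoGen Workshop, ICML*, 2026a.

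Hong, S., Kim, S. H., Chao, C.-H., Choi, Y., Yun, S.-Y., and Krishnan, R. G. Logical equivariance in diffusion language models. Expanded version, arXiv:2611.39068, 2026b.

Ravanbakhsh, S., Schneider, J., and Póczos, B. Equivariance through parameter-sharing. *ICML*, 2017.

Romero, D. W. and Cordonnier, J.-B. Group equivariant stand-alone self-attention for vision. *ICLR*, 2021. arXiv:2010.00977.

Su, J., Lu, Y., Pan, S., Murtadha, A., Wen, B., and Liu, Y. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864, 2023.

## A. Proofs

### A.1. The two periods

*Proof of Lemma 4.1.* Take the symmetries $g_+(r,c)=(c,r)$ and $g_-(r,c)=(n-1-c,r)$. The numberings

$$p(g_+(r,c))=nc+r,\qquad p(g_-(r,c))=n(n-1-c)+r$$

read down the columns, from left to right and from right to left respectively. Fix either sign.

Let $u$ be any cell outside the bottom row, and let $v=(n-1,c)$ be a bottom-row cell such that column $c\pm1$ exists. In the numbering $p\circ g_\pm$, the successor $u'$ of $u$ is the cell below it, and the successor of $v$ is $v'=(0,c\pm1)$. Advancing both cells preserves the difference of their numbers, so (1) gives

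$$d(u,v)\sim d(g_\pm u,g_\pm v)=d(g_\pm u',g_\pm v')\sim d(u',v').$$

Since $p(u')=p(u)+n$ and $p(v')=p(v)-n(n-1)\pm1$, this says

$$d(u,v)\sim d(u,v)-n^2\pm1.$$

Finally, $d(u,v)=(n^2-n-p(u))+c$, and the term in parentheses takes every value in $\{1,\dots,n^2-n\}$. Independently, $c$ ranges over $\{0,\dots,n-2\}$ for the plus sign and over $\{1,\dots,n-1\}$ for the minus sign. The sums fill the ranges stated in (4) and (5). □

### A.2. Rigidity of the attention head

*Proof of Theorem 4.2.* **(a)** Suppose (6) holds. The score at $(gu,gv)$ on the permuted input is $\ell_{d(gu,gv)}(Q_u,K_v)=\ell_{d(u,v)}(Q_u,K_v)$, and the value at $gv$ is $V_v$. Reindexing both sums in (2) by $g$ gives (3).

Conversely, suppose (3) holds. Fix $q,k$ and set $Q_w=q$ and $K_w=k$ at every cell $w$. These arrays are fixed by $\Pi_g$, so both sides of (3) use the same matrix $A$. Take $V$ to be nonzero only at $v$. Evaluating (3) at $gu$ gives $A_{gu,gv}=A_{uv}$, for all $g,u,v$. By (2),

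$$\ell_{d(u,v)}(q,k)=\ell_0(q,k)+\log\frac{A_{uv}}{A_{uu}}.$$

The right side is unchanged when $(u,v)$ is replaced by $(gu,gv)$, which proves (6).

**(b)** Offset $0$ forms its own class, because $d(u,v)=0$ exactly when $u=v$. For $1\le d\le n^2-3$, apply (4) to $d$ and (5) to $d+2$:

$$d\ \sim\ d-n^2+1\ \sim\ d+2.$$

The half-turn replaces $p$ by $n^2-1-p$, so also $d\sim-d$. Hence any two nonzero offsets of the same parity are equivalent.

Transposing the pair of cells $(0,0),(0,1)$ gives $1\sim n$. For even $n$, this merges the two parities. For odd $n$, we have $p(r,c)\equiv r+c\pmod2$, and both generators of $D_4$ preserve $r+c$ modulo $2$. Thus (1) preserves parity, and the classes of $1$ and $2$ are distinct.

A kernel $B_{uv}=a_{d(u,v)}$ determines $a$, and it lies in $\mathcal C_n$ exactly when $a$ is constant on each class. Therefore $\dim(\mathcal T_n\cap\mathcal C_n)$ is the number of classes. □

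*Proof of Corollary 4.3.* The function $\ell_d$ determines its coefficients: $b_d=\ell_d(0,0)$ and $(M_d)_{ij}=\ell_d(e_i,e_j)-b_d$, where $e_i,e_j$ are standard basis vectors. So $\ell_d=\ell_{d'}$ exactly when $(M_d,b_d)=(M_{d'},b_{d'})$, and Theorem 4.2(a) applies. The RoPE statement follows from $1\sim n$. □
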